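# Confounding-Robust Fitted-Q-Iteration via a Single Chernoff Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies learned from observational trajectories can be harmful when past decisions depended on unrecorded variables. Robust fitted-Q-iteration protects against such confounding by regressing an orthogonalized worst-case Bellman target on states and actions. We give a short, self-contained proof of the main guarantee for this method (Bruns-Smith and Zhou 2023, Theorem 2), for both finite and infinite function classes. The proof compares two candidate Q functions by one exponential moment and then takes a union bound. It needs no oracle regression, stability assumption, or localization. For fixed finite classes we recover the stated bound verbatim. For growing or infinite classes we obtain the same numerical constants after a correction to the scale factor, which must be linear in the sensitivity parameter and quadratic in the reward range. An example shows that the correction is necessary.

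**Key words:** offline reinforcement learning, sensitivity analysis, orthogonal estimation

## 1. Introduction

In healthcare and operations, sequential decision rules must often be learned from historical records that omit some of what the decision-maker knew. Sensitivity analysis bounds the influence of the omitted variables by a parameter $\Lambda$ and plans against the worst case. Bruns-Smith and Zhou (2023), henceforth BZ, do this with a variant of fitted-Q-iteration (FQI) that runs a quantile regression and a least-squares regression at each timestep. Their main guarantee bounds the squared robust Bellman error at the fast rate $n^{-1}$, even when the quantile error is only $o_p(n^{-1/4})$.

Their proof passes through a second, infeasible regression that knows the true quantile. A stability assumption links the two regressions. Bernstein's inequality and a quadratic inequality then control the infeasible one, and a covering argument handles infinite classes.

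We work directly with the regression that the algorithm runs. Suppose two candidates lie at distances $d>d_0$ from the robust Bellman target. Up to the quantile bias, their difference in squared loss has mean $(d-d_0)(d+d_0)$ and second moment at most of order $(d+d_0)^2$. The factor $d+d_0$ cancels in the Chernoff exponent. The worse candidate therefore wins with probability exponentially small in $n(d-d_0)^2$, whatever the value of $d_0$. This one estimate handles sampling error, misspecification, and quantile error together.

Sections 2 and 3 recall the model and the estimator. Section 4 states the guarantees and compares them with those of BZ. The appendix contains complete proofs, which use no lemma from earlier work.

### 1.1. Related Work

*Robust fitted-Q methods.* The closest analysis after BZ is Theorem 3.4 of Bennett et al. (2024), on discounted policy evaluation. We take from it the idea of treating quantile error as second-order misspecification of the regression. That result is expressed through critical radii, and it assumes exact completeness, sup-norm quantile rates, and fresh data for each fit. Our argument needs none of these. For a single timestep, Kallus and Oprescu (2023) and Oprescu et al. (2023) bound pseudo-outcome regression over convex classes by a complexity term plus the conditional bias.

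*Orthogonality and duality.* The pseudo-outcome comes from the variational formula of Rockafellar and Uryasev (2000), and its quadratic bias is known (Olma 2021, Dorn et al. 2021). Our proof of Proposition 1 is the sign-matching argument of Dorn et al. (2021, Proposition 2), with the gap retained.

*Fast rates for least squares.* Controlling the variance of the excess squared loss is classical (Lee et al. 1996), and Chen and Jiang (2019) apply it to FQI. Our exponential-moment step is the usual one behind Bernstein's inequality. Oracle inequalities for the unsquared norm appear, for example, in Bellec (2018). We bound a second moment by a range times a mean, as in Bhatia and Davis (2000), and we use lower brackets as in the bracketing law of large numbers (van der Vaart and Wellner 1996). Our contribution is to combine these devices into one comparison that yields the whole guarantee, with the correct dependence on $\Lambda$.

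## 2. Problem Setup

At times $t=0,\dots,T-1$ we observe a state-action pair $X_t=(S_t,A_t)$ with law $\mu_t$, a next state $S_{t+1}$, and a reward $R_t=r_t(X_t,S_{t+1})$. The action space is finite. Expectations refer to the observational distribution. At time $t$, the symbols $\|\cdot\|$ and $\|\cdot\|_4$ denote the $L^2(\mu_t)$ and $L^4(\mu_t)$ norms.

Fix $\Lambda\ge1$ and put $\tau=\Lambda/(1+\Lambda)$. As in the analysis of BZ, the marginal behavior policy $\pi_t^b(a\mid s)$ is treated as known. The marginal sensitivity model (Tan 2006) confines the likelihood ratio of true to observed transitions between
$$\alpha_t=\pi_t^b+\Lambda^{-1}(1-\pi_t^b)\qquad\text{and}\qquad\beta_t=\pi_t^b+\Lambda(1-\pi_t^b).$$
We use only the following properties:
$$0<\alpha_t\le1\le\beta_t\le\Lambda,\qquad \tau\alpha_t+(1-\tau)\beta_t=1.\tag{1}$$

For a continuation function $f$, let $Y_t(f)=R_t+\max_{a'}f(S_{t+1},a')$. Let $Z_t(f)$ be its conditional $(1-\tau)$-quantile given $X_t$. The robust Bellman operator is
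$$\overline{\mathcal T}_tf=\inf\big\{\mathbb E[wY_t(f)\mid X_t]:\ \alpha_t\le w\le\beta_t,\ \mathbb E[w\mid X_t]=1\big\},\tag{2}$$
where $w$ ranges over functions of $(X_t,S_{t+1})$.

## 3. Method

### 3.1. The orthogonal pseudo-outcome

Given a candidate quantile function $z$, and writing $Y=Y_t(f)$, BZ use the regression target
$$\tilde Y_t(z,f)=\alpha_tY+\frac{1-\alpha_t}{1-\tau}\Big(Y\,\mathbb I[Y\le z]-z\{\mathbb I[Y\le z]-(1-\tau)\}\Big).$$
By (1) we have $(1-\alpha_t)/(1-\tau)=\beta_t-\alpha_t$, so
$$\tilde Y_t(z,f)=z+\min\{\alpha_t(Y-z),\ \beta_t(Y-z)\}.\tag{3}$$

### 3.2. Estimation

Let $\mathcal Q_t$ and $\mathcal Z_t$ be function classes, with $\mathcal Q_T=\{0\}$ and $\hat Q_T=0$. For $t=T-1,\dots,0$, robust FQI obtains an estimate $\hat Z_t\in\mathcal Z_t$ of $Z_t(\hat Q_{t+1})$ and computes
$$\hat Q_t\in\arg\min_{q\in\mathcal Q_t}\mathbb E_n\big[(\tilde Y_t(\hat Z_t,\hat Q_{t+1})-q(X_t))^2\big].\tag{4}$$
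Here $\mathbb E_n$ averages over $n$ i.i.d. time-$t$ transitions. The Bellman error of the output is
$$\mathcal E(\hat Q)=\frac1T\sum_{t=0}^{T-1}\|\hat Q_t-\overline{\mathcal T}_t\hat Q_{t+1}\|^2.$$

*Sample splitting.* BZ appeal to sample splitting in their analysis and hold $\hat Q_{t+1}$ fixed, but they reuse the data in their experiments. We cover both versions. With *sample splitting*, the transitions in (4) are independent of $\hat Q_{t+1}$, and we set $\mathcal F_t=\{\hat Q_{t+1}\}$. Otherwise we set $\mathcal F_t=\mathcal Q_{t+1}$. In either case $\hat Z_t$ may depend on all the data.

## 4. Analysis and Guarantees

**Assumption 1 (Boundedness).** *Rewards lie in $[0,B_R]$. Functions in $\mathcal Q_t$ and $\mathcal Z_t$ take values in $[0,V_t]$, where $V_t=(T-t)B_R$.*

We first describe the effect of using the wrong quantile. Define the conditional bias
$$b_t(z,f)=\overline{\mathcal T}_tf-\mathbb E[\tilde Y_t(z,f)\mid X_t].$$

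**Proposition 1 (Range and bias of the pseudo-outcome).** *Under Assumption 1, for $z\in\mathcal Z_t$ and $f\in\mathcal Q_{t+1}$,*
$$0\le V_t-\tilde Y_t(z,f)\le\Lambda V_t,\qquad 0\le b_t(z,f)\le\Lambda|z-Z_t(f)|.$$
*If $Y_t(f)$ has a conditional density bounded by $M_P$, then also $b_t(z,f)\le\frac12\Lambda M_P(z-Z_t(f))^2$.*

**Assumption 2 (Approximate Bellman completeness).** *For each $t$ and $f\in\mathcal Q_{t+1}$ there is $q_f\in\mathcal Q_t$ with $\|q_f-\overline{\mathcal T}_tf\|^2\le\epsilon$.*

Following BZ, we measure complexity through the class of excess losses
$$\mathcal L_t=\Big\{(\tilde Y_t(z,f)-q)^2-(\tilde Y_t(z,f)-q_f)^2:\ (q,z,f)\in\mathcal Q_t\times\mathcal Z_t\times\mathcal F_t\Big\}.$$
An *$\eta$-bracket* is the set of functions lying between two functions $l\le l'$ with $\mathbb E[l'-l]\le\eta$. In particular, every $L^2$ bracket of width at most $\eta$ is an $\eta$-bracket. A finite class is covered by its own elements, with $\eta=0$.

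**Theorem 1 (Finite-sample guarantee).** *Suppose Assumptions 1 and 2 hold and each $\mathcal L_t$ is covered by $N_t$ $\eta$-brackets. For $\delta\in(0,1)$, put*
$$\Gamma_t=\frac{\Lambda V_t^2\log(TN_t/\delta)}{n}.$$
*With probability greater than $1-\delta$, for all $t$,*
$$\|\hat Q_t-\overline{\mathcal T}_t\hat Q_{t+1}\|\le\sqrt\epsilon+\sqrt{12\Gamma_t+3\eta}+4\|b_t(\hat Z_t,\hat Q_{t+1})\|.\tag{5}$$

*Proof sketch.* A fixed triple $(q,z,f)$ that violates (5) is exponentially unlikely to have nonpositive empirical excess loss. The triple chosen by the algorithm always has nonpositive empirical excess loss. A union bound finishes the argument; see Appendix A.2.

Squaring (5) gives the guarantee of BZ once the last term is negligible. In asymptotic statements, $\delta$, $\Lambda$ and the decision process are fixed, while the function classes may vary with $n$.

**Assumption 3 (Quantile estimation).** *For each $t$ and $f\in\mathcal Q_{t+1}$, the conditional density of $Y_t(f)$ is bounded by a constant $M_P$. Moreover, $\|\hat Z_t-Z_t(\hat Q_{t+1})\|_4=o_p(n^{-1/4})$.*

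**Theorem 2 (Fitted-Q-iteration guarantee).** *Suppose Assumptions 1 to 3 hold, with sample splitting, and let $K=\Lambda B_R^2$.*

*(a) Let the classes be finite, with largest sizes $|\mathcal Q|$ and $|\mathcal Z|$, and put $L=\log(T|\mathcal Q||\mathcal Z|/\delta)$. With probability greater than $1-\delta$,*
$$\mathcal E(\hat Q)\le\epsilon+\frac{56(T^2+1)KL}{3n}+\sqrt{\frac{32(T^2+1)KL}{n}\,\epsilon}+o_p(n^{-1}).\tag{6}$$

*(b) For general classes, let $\epsilon,\eta=O(n^{-1})$ and put $\epsilon'=7(\sqrt\epsilon+\sqrt{3\eta})^2=O(n^{-1})$. With probability greater than $1-\delta$,*
$$\mathcal E(\hat Q)\le\epsilon'+\frac1T\sum_{t=0}^{T-1}\frac{56K(T-t)^2\log(TN_t/\delta)}{3n}+o_p(n^{-1}).\tag{7}$$
*The term $\epsilon'$ can be omitted if $\max_tN_t\to\infty$ in probability.*

*(c) If the classes are finite and do not vary with $n$, then $\mathcal E(\hat Q)\le\epsilon$ with probability tending to one. Hence (6) holds for every $K\ge0$. For this part, Assumption 3 can be weakened to $\|\hat Z_t-Z_t(\hat Q_{t+1})\|=o_p(1)$.*

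*Without sample splitting, the same statements hold with $|\mathcal Q|^2$ in place of $|\mathcal Q|$.*

### 4.1. Comparison with the original statement

*Hypotheses.* We do not use the regression stability, concentrability, or bounded state space assumed by BZ. The range condition in Assumption 1 makes explicit the bound $V_{t,\max}$ in their proof.

Assumption 3 collects two conditions that their proof uses. The quantile rate enters through their Proposition 7, in the stronger sup norm. Their density bound is stated for the next state, but the proof of their Lemma 3 applies it to the Bellman target, where it is needed. Indeed, if the target equals a constant $Z$ and $z<Z$, the bias is $(1-\alpha_t)(Z-z)$ whatever the transition density.

*Conclusions.* BZ state (6) with $K=B_R$. That version follows from (c) for all fixed finite classes, and from (a) for growing classes when $\Lambda B_R\le1$. They state (7) with an $O(n^{-1})$ approximation term, as here, but with $(T-t-1)^2$ in place of $K(T-t)^2$. We show next that neither of their scale factors is valid in general.

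### 4.2. Dependence on $\Lambda$

**Proposition 2 (The factor $\Lambda B_R^2$ is necessary).** *Fix $\Lambda\ge1$, $B_R>0$ and a sufficiently small $\delta$. There is a problem with $T=1$, an exactly known quantile, $|\mathcal Z|=1$, and three-element classes $\mathcal Q$ depending on $n$, which satisfies Assumptions 1 to 3 with $\epsilon=0$ and for which*
$$\liminf_{n\to\infty}\ P\Big(\mathcal E(\hat Q)\ge\frac{\Lambda B_R^2\log(1/\delta)}{12n}\Big)>\delta.$$

Thus (6) with $K=B_R$ can fail when $\Lambda B_R>448$ and $\delta$ is small. The factor $(T-t-1)^2$ vanishes altogether in this example. The value of $K$ in Theorem 2 is optimal up to an absolute constant.

## 5. Conclusion

The guarantee for confounding-robust FQI follows from a pointwise bound on the bias of the pseudo-outcome and a Chernoff bound for two candidates. The same argument gives an explicit finite-sample remainder, permits reuse of the data, and shows that the worst-case sampling term is linear in $\Lambda$. Like the original analysis, it leaves aside estimation of the behavior policy.

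## Appendix A: Proofs for Robust FQI

### A.1. Auxiliary lemma

**Lemma 1 (Comparing two candidates).** *Let $(X,W)$ satisfy $0\le1-W\le\Lambda$, where $\Lambda\ge1$. Let $m,q,q_0$ be $[0,1]$-valued functions of $X$, and suppose $b:=m-\mathbb E[W\mid X]\ge0$. Then $D=(W-q)^2-(W-q_0)^2$ satisfies $|D|\le2\Lambda$. If moreover*
$$\|q-m\|\ge\|q_0-m\|+r+4\|b\|\quad\text{for some }r>0,$$
*then there is $0<\lambda\le1/(6\Lambda)$ such that*
$$\mathbb E e^{-\lambda D}\le1-\frac{r^2}{12\Lambda}.$$

### A.2. Proofs of theorems

*Proof of Theorem 1.* Fix $t$. With sample splitting, condition on $\hat Q_{t+1}$, so that in both versions $\mathcal L_t$ is fixed and the sample is i.i.d. Rescale so that $V_t=1$, and put $r^2=12\Gamma_t+3\eta$.

Call an element of $\mathcal L_t$ *bad* if it arises from a triple with
$$\|q-\overline{\mathcal T}_tf\|>\sqrt\epsilon+r+4\|b_t(z,f)\|.$$
By Proposition 1 and Assumption 2, Lemma 1 applies to every bad element, with $W=\tilde Y_t(z,f)$, $m=\overline{\mathcal T}_tf\in[0,1]$ and $q_0=q_f$.

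Consider a bracket that contains a bad element $D$, and take the corresponding $\lambda$ from Lemma 1. All elements of $\mathcal L_t$ are at least $-2\Lambda$, so we may assume the same of the bracket's lower end $l$. The mean value theorem gives
$$\mathbb Ee^{-\lambda l}\le\mathbb Ee^{-\lambda D}+\lambda e^{1/3}\eta\le1-\frac{r^2-3\eta}{12\Lambda}=1-\frac{\log(TN_t/\delta)}n,$$
where we used $e^{1/3}<3/2$. By Markov's inequality and independence,
$$P(\mathbb E_nl\le0)\le(\mathbb Ee^{-\lambda l})^n<\frac{\delta}{TN_t}.$$

Summing over brackets and timesteps shows that, with probability greater than $1-\delta$, every bad element has positive empirical mean. By (4), the element arising from $(\hat Q_t,\hat Z_t,\hat Q_{t+1})$ has nonpositive empirical mean. It is therefore not bad, which proves (5). ∎

*Proof of Theorem 2.* Let $\Gamma=T^{-1}\sum_t\Gamma_t$. On the event of Theorem 1, Minkowski's inequality over $t$ gives
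$$\sqrt{\mathcal E(\hat Q)}\le\sqrt\epsilon+\sqrt{3\eta}+\sqrt{12\Gamma}+4\max_t\|b_t(\hat Z_t,\hat Q_{t+1})\|.$$
The last term is $o_p(n^{-1/2})$ by Proposition 1 and Assumption 3, whereas $n\Gamma\ge B_R^2\log(1/\delta)$. Since $\sqrt{12}<4$, outside a further event of vanishing probability we have
$$\mathcal E(\hat Q)\le\big(\sqrt\epsilon+\sqrt{3\eta}+4\sqrt\Gamma\big)^2.\tag{8}$$
That further event contributes a remainder which is zero with probability tending to one, and hence is $o_p(n^{-1})$.

(a) Take $\eta=0$ and $N_t=|\mathcal Q||\mathcal Z|$, or $N_t=|\mathcal Q|^2|\mathcal Z|$ without splitting. For every positive integer $T$,
$$\frac1T\sum_t(T-t)^2=\frac{(T+1)(2T+1)}6\le\frac{T^2+1}2.$$
Thus $\Gamma\le(T^2+1)KL/(2n)$. Expanding (8) gives (6), with $8$ in place of $56/3$.

(b) Applying $(x+y)^2\le7x^2+\frac76y^2$ to (8) gives the bound $\epsilon'+\frac{56}3\Gamma$, which is (7). If $\max_tN_t\to\infty$, then $\sqrt\epsilon+\sqrt{3\eta}=o_p(\sqrt\Gamma)$, and this term is absorbed together with the bias.

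(c) Apply Theorem 1 with $\delta=1/n$, $\eta=0$ and the smallest valid $\epsilon$. By the linear bias bound in Proposition 1, the right side of (5) tends to $\sqrt\epsilon$ in probability. The left side takes values in a fixed finite set, so it is at most $\sqrt\epsilon$ with probability tending to one. ∎

### A.3. Proofs of intermediate results

*Proof of Proposition 1.* Condition on $X_t$ and drop subscripts and arguments. Since $Y,z\in[0,V]$, equations (1) and (3) give $(1-\Lambda)V\le z-\Lambda z\le\tilde Y\le Y\le V$. This is the range bound.

For any weight $w$ feasible in (2),
$$\mathbb E[wY]-\mathbb E\tilde Y=\mathbb E\big[w(Y-z)-\min\{\alpha(Y-z),\beta(Y-z)\}\big].\tag{9}$$
The integrand is nonnegative, so $b\ge0$.

Now take $w=\beta$ on $\{Y<Z\}$ and $w=\alpha$ on $\{Y>Z\}$. Since $P(Y<Z)\le1-\tau\le P(Y\le Z)$, by (1) some value in $[\alpha,\beta]$ on $\{Y=Z\}$ makes $\mathbb Ew=1$. For this weight, the integrand in (9) vanishes unless $Y$ lies in the closed interval $I$ between $z$ and $Z$. Hence
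$$b\le\Lambda\,\mathbb E\big[|Y-z|\,\mathbb I[Y\in I]\big].$$
This is at most $\Lambda|z-Z|$. Under the density bound it is also at most $\Lambda M_P\int_I|y-z|\,dy=\frac12\Lambda M_P(z-Z)^2$. ∎

*Proof of Lemma 1.* Put $h=q-q_0$, $u=(q+q_0)/2$ and $s=\|q-m\|+\|q_0-m\|$. Then $D=2h(u-W)$ with $|h|\le1$ and $|u-W|\le\Lambda$, so $|D|\le2\Lambda$. The triangle inequality gives $\|h\|\le s$, and the hypothesis gives $r+4\|b\|\le s$.

By Cauchy–Schwarz, the mean satisfies
$$\mathbb ED=\|q-m\|^2-\|q_0-m\|^2+2\mathbb E[hb]\ge s(r+4\|b\|)-2s\|b\|\ge sr.$$
For the second moment, use $(1-W)^2\le\Lambda(1-W)$ and $2m-2b-1-u\le m$:
$$\begin{aligned}\mathbb E[(u-W)^2\mid X]&=\mathbb E[(1-W)^2\mid X]+(1-u)(2m-2b-1-u)\\&\le\Lambda(1-m+b)+m\le\Lambda(1+b).\end{aligned}$$
Since $|h|\le1$, it follows that
$$\mathbb ED^2\le4\Lambda\big(\|h\|^2+\|h\|\|b\|\big)\le5\Lambda s^2.$$

Take $\lambda=r/(6\Lambda s)\le1/(6\Lambda)$, so that $|\lambda D|\le1/3$. Because $e^{-x}\le1-x+\frac35x^2$ for $|x|\le1/3$,
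$$\mathbb Ee^{-\lambda D}\le1-\lambda sr+3\Lambda\lambda^2s^2=1-\frac{r^2}{12\Lambda}.\qquad∎$$

## Appendix B: Proof of the Lower Bound

*Proof of Proposition 2.* By scaling, take $B_R=1$. Use two equally likely actions, so that $\tau\alpha=(1-\tau)\beta=\frac12$. Let $R_0=S_1$ be independent of $X_0$. Let it be uniform on $[0,\frac12]$ with probability $1-\tau$, and uniform on $[\frac12,1]$ otherwise.

The quantile is $\frac12$, and we take $\mathcal Z=\{\frac12\}$. By (3), the pseudo-outcome has mean $\frac12$ and variance $\sigma^2=(\alpha+\beta)/24\ge\Lambda/48$. By Proposition 1, the robust Bellman target is also $\frac12$.

Put $\ell=\log(1/\delta)$. For large $n$, let $\mathcal Q$ consist of the three constants
$$0,\qquad\tfrac12,\qquad\tfrac12+2\sigma\sqrt{\ell/n}.$$
Least squares selects the constant nearest the sample mean. By the central limit theorem, it selects the third with probability tending to $1-\Phi(\sqrt\ell)$, where $\Phi$ is the standard normal distribution function. This limit exceeds $e^{-\ell}=\delta$ when $\delta$ is small. On that event,
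$$\mathcal E(\hat Q)=\frac{4\sigma^2\ell}{n}\ge\frac{\Lambda\ell}{12n}.\qquad∎$$

The example also meets the further conditions that BZ use. Its state space and transition density are bounded, and its concentrability coefficient is $2$. The estimated and oracle pseudo-outcomes coincide and $0\in\mathcal Q$, so the regression-stability ratio for this pair is identically zero.
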